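# Coalition Structure Generation under Separator Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a valuation function over a connected graph *separator independent* if the marginal contribution of a node to a coalition is unchanged by adding any node from which that coalition separates it. This is weaker than independence of disconnected members, and it admits coverage by connected regions and entropies of Markov random fields. For such functions, given by a value oracle, we determine up to a polynomial the complexity of finding an optimal partition into connected coalitions, on every graph. It is governed by the number $b$ of *bonds*, that is, partitions into two connected sets. With $n$ nodes, $e$ edges and unit-cost arithmetic, $O(b^2ne)$ steps suffice, and every deterministic algorithm needs $b-1$ queries. We then prove that a minor-closed class has polynomially many bonds exactly when it excludes some complete bipartite graph $K_{2,t}$ and some *braid*, a path with every node doubled. Thus the problem is polynomial on $K_{2,4}$ minor-free graphs, but exponential on $K_{2,5}$ minor-free graphs and on graphs of treewidth two. When disconnected coalitions are allowed, the problem is polynomial on a minor-closed class that excludes a star, a cycle and a three-legged spider, and NP-hard on every other minor-closed class.

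## 1. Introduction

In *coalition structure generation* (CSG), a set of agents must be divided into teams of maximum total value. If team values are arbitrary, exponentially many of them must be inspected. Efficient exact algorithms therefore depend on structure in the valuation function, and a network connecting the agents is a common source of such structure.

Voice, Polukarov and Jennings (2012) introduced a general assumption of this kind, *independence of disconnected members* (IDM). Under it they solved CSG in linear time on graphs of bounded treewidth, and in subexponential time on minor-free graphs. Their abstract describes the assumption in terms of two nodes and a coalition that separates them. Their formal definition, on which their theorems rest, asks for more: two non-adjacent nodes must contribute independently to *every* coalition.

The difference matters in applications. Suppose that an event can be observed from a connected region of a sensor network, and that every team with a member in the region earns a reward or pays a cost. Two non-adjacent sensors in the region are substitutes, so IDM fails. However, a team that separates them already has a member in the region, so the weaker condition holds. Similarly, if the sensors measure a Markov random field, two readings are independent given a separating set of readings, but usually not given an arbitrary set.

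We therefore ask how hard CSG is when independence is required only across separators. The answer differs sharply from the IDM case. Bounded treewidth no longer suffices, and its role is taken by the number of ways to cut the graph into two connected parts. Moreover, requiring coalitions to be connected, which costs nothing under IDM, now changes the problem. We classify the tractable minor-closed classes for both versions.

Section 2 defines the model and states the results. Section 3 gives an algorithm and a lower bound for general graphs, and Section 4 identifies the minor-closed classes on which the algorithm is polynomial. Section 5 treats disconnected coalitions. Section 6 discusses related work and Section 7 concludes. Three technical lemmas are proved in the appendix.

## 2. Coalition Structure Generation with Separators

We first fix notation, then describe the model and list our results.

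### 2.1 Graph-Theoretic Definitions and Notation

Throughout, $G=(N,E)$ is a connected simple graph with $n\ge2$ nodes and $e$ edges. Statements about the complexity of a problem on a class of graphs, or about bonds in the class, refer to its connected members. A non-empty set of nodes is *connected* if it induces a connected subgraph. For $S\subseteq N$, let $\operatorname{comp}(S)$ be the collection of node sets of the components of $G[S]$, and let $\partial S$ be the set of nodes of $S$ with a neighbour outside $S$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

A *bond* is an unordered partition of $N$ into two connected sets, which are called its *sides*. The number of bonds is $b=b(G)$. Every edge of a spanning tree gives a different bond, so $b\ge n-1$.

A class of graphs is *minor-closed* if it is closed under deleting nodes, deleting edges and contracting edges. Besides the complete bipartite graphs $K_{2,t}$, the stars $K_{1,t}$ and the cycles, we use two families.

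- The *braid* $\mathrm{Br}_t$, for $t\ge2$, has $t$ layers of two nodes each. Its edges are all the pairs of nodes in consecutive layers.
- The *spider* $\mathrm{Sp}_t$ consists of three paths of $t$ edges that share one end, the *centre*, and are otherwise disjoint.

### 2.2 Model

A *valuation function* is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A *coalition structure* $\mathcal C$ is a partition of $N$, and its value is $\sum_{C\in\mathcal C}v(C)$.

**Definition 1** *A valuation function $v$ is* separator independent *(SI) if*
$$v(C+i)-v(C)=v(C+i+j)-v(C+j)\tag{1}$$
*whenever $i,j\notin C$ and every path from $i$ to $j$ in $G$ meets $C$.*

The IDM property requires (1) for all distinct non-adjacent $i,j$ and all $C$ not containing them. Every IDM function is therefore SI. The following functions are also SI, as are their linear combinations, although in general they are not IDM.

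- **Coverage.** For a connected set $K$, let $v(C)=1$ if $C$ meets $K$, and $v(C)=0$ otherwise. Equation (1) fails only if $i,j\in K$ and $C\cap K=\emptyset$, and then $C$ does not separate $i$ from $j$. Taking $K=N$ gives a fixed reward or cost per coalition.
- **Service distance.** For a node $u$, let the value of a non-empty $C$ be any function of the distance from $u$ to $C$. This is a linear combination of coverage functions of balls around $u$.
- **Entropy.** Let $v(C)$ be the joint entropy of the variables indexed by $C$ in a finite-valued random field with the global Markov property on $G$. The two sides of (1) differ by the mutual information of variables $i$ and $j$ given those in $C$, which is zero.

**Definition 2** *Given $G$ and an SI function $v$, the* connected problem *is to find a coalition structure of maximum value among those whose coalitions are all connected. The* unrestricted problem *is to find one of maximum value among all coalition structures.*

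An algorithm knows $G$ and obtains values $v(C)$ by queries. A query, an addition, a subtraction and a comparison of values each count as one step.

SI functions have a simple normal form, which is familiar in information theory (see Section 6). We include its proof in the appendix.

**Lemma 1** *A valuation function $v$ is SI if and only if there is a real function $g$ on the connected sets such that, for all $C\subseteq N$,*
$$v(C)=g(N)-\sum_{D\in\operatorname{comp}(N\setminus C)}g(D).\tag{2}$$
*In that case $g(D)=v(N)-v(N\setminus D)$. Every choice of $g$ defines an SI function through (2).*

### 2.3 Our Main Results

Our first theorem applies to each graph individually.

**Theorem 1** *Let $G$ be a connected graph with $b$ bonds.*

*(i) The connected problem on $G$ can be solved with $2b+1$ queries in $O(\min\{b^2,3^n\}\,ne)$ steps.*

*(ii) A deterministic algorithm that solves it for every SI function on $G$ makes at least $b-1$ queries in the worst case. A randomised algorithm that succeeds with probability at least $1/2$ on every such function makes at least $b/n-n$.*

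Since $b\ge n-1$, the running time in (i) is polynomial in $b$ alone. The algorithm needs no decomposition of the graph and does not list its connected coalitions.

Theorem 1 turns tractability into a counting question, which our main structural result answers.

**Theorem 2** *For every $t\ge2$ there is a constant $d$ such that every connected graph on $n\ge2$ nodes with neither $K_{2,t}$ nor $\mathrm{Br}_t$ as a minor has at most $n^d$ bonds.*

Both exclusions are necessary, and we obtain a dichotomy that needs no complexity assumption.

**Corollary 1** *If a minor-closed class excludes some $K_{2,t}$ and some braid, then it has polynomially many bonds and the connected problem on it is solvable in polynomial time. On every other minor-closed class, the number of bonds and the number of queries required, even by randomised algorithms, are $2^{\Omega(n)}$ in the worst case.*

**Corollary 2** *The connected problem is solvable in polynomial time on $K_{2,4}$ minor-free graphs, and in $O(n^6)$ steps on outerplanar graphs. It requires $2^{\Omega(n)}$ queries on $K_{2,5}$ minor-free graphs, and also on planar graphs of treewidth two.*

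In particular, neither the treewidth bound nor the planar bound for IDM functions extends to SI functions. Allowing disconnected coalitions shrinks the tractable range further.

**Theorem 3** *If a minor-closed class excludes some star, some cycle and some spider, then the unrestricted problem on it is solvable in polynomial time. On every other minor-closed class it is NP-hard, even when the function $g$ in (2) takes values in $\{0,-1\}$ and its support is listed in the input.*

## 3. General Graphs

In this section we prove Theorem 1. Bonds enter through the following observation.

**Lemma 2** *If $U$ is connected, then every component of $N\setminus U$ is a side.*

**Proof :** Every component of $N\setminus U$ is adjacent to $U$. Hence $U$ together with all but one of them is connected. □

By (2), the value of a connected coalition depends only on $g(N)$ and the values of $g$ on sides. These take $2b+1$ queries to obtain. There may still be exponentially many more connected coalitions than sides, so we construct each coalition one node at a time and remember only a component of what remains.

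**Lemma 3** *Let $X$ be a side. The sides contained in $X$ are exactly the sets obtained from $X$ by zero or more repetitions of the following step: replace $W$ by a component of $W-u$, for some $u\in\partial W$.*

**Proof :** If $W$ is a side and $u\in\partial W$, then $(N\setminus W)+u$ is connected. By Lemma 2, the step produces only sides. Conversely, let $W'\subsetneq W$ be sides. The connected set $N\setminus W'$ has nodes both inside and outside $W$, so it contains some $u\in\partial W$. Then $W'$ lies in a component of $W-u$, and we continue from that component. □

For a side $X$, let $\alpha(X)$ be the maximum value of a partition of $X$ into connected coalitions. Let $\beta(X)$ be the maximum over those partitions in which a single coalition contains all of $\partial X$.

For sides $W\subsetneq X$, call a possibly empty set $C\subseteq W$ *admissible for $(X,W)$* if it contains $W\cap\partial X$ and each of its components has a neighbour in $X\setminus W$. The set $W$ itself is admissible, because $X$ is connected. Define
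$$\phi_X(W)=\max_{C\text{ admissible}}\ \sum_{D\in\operatorname{comp}(W\setminus C)}\big(\alpha(D)-g(D)\big).$$
The sets $D$ here are sides, by Lemma 2 applied to $(N\setminus W)\cup C$.

**Lemma 4** *Let $X$ be a side.*

*(a) For a side $W\subsetneq X$, the value $\phi_X(W)$ is the largest of the following numbers:*

- *$\alpha(W)-g(W)$, provided that $W\cap\partial X=\emptyset$;*
- *$\sum_{W'\in\operatorname{comp}(W-u)}\phi_X(W')$, for each $u\in W$ with a neighbour in $X\setminus W$.*

*(b) For any $r\in\partial X$,*
$$\beta(X)=v(X)+\sum_{W\in\operatorname{comp}(X-r)}\phi_X(W).$$

*(c) With $Y$ ranging over the sides contained in $X$ that meet $\partial X$,*
$$\alpha(X)=\max_Y\Big(\beta(Y)+\sum_{D\in\operatorname{comp}(X\setminus Y)}\alpha(D)\Big).$$

**Proof :** All the components in these formulas are sides, by Lemma 2.

(a) The first number corresponds to $C=\emptyset$. A non-empty admissible set contains a node $u$ with a neighbour in $X\setminus W$. Fix such a $u$, and let $W'\in\operatorname{comp}(W-u)$. Every neighbour of $W'$ in $X\setminus W'$ is either $u$ or a node of $X\setminus W$. It follows that a set $C\subseteq W$ containing $u$ is admissible for $(X,W)$ exactly when each $C\cap W'$ is admissible for $(X,W')$. The objective is a sum over these components, so they can be optimised separately.

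(b) Suppose that $\partial X\subseteq C\subseteq X$. The components of $N\setminus C$ are $N\setminus X$ and the components of $X\setminus C$. By (2),
$$v(C)=v(X)-\sum_{D\in\operatorname{comp}(X\setminus C)}g(D).$$
If $C$ is connected, the best partition of $X$ into connected coalitions that contains $C$ therefore has value $v(X)+\sum_D(\alpha(D)-g(D))$. Finally, a set $C\subseteq X$ with $r\in C$ is connected and contains $\partial X$ exactly when $C\cap W$ is admissible for $(X,W)$ for each $W\in\operatorname{comp}(X-r)$.

(c) Each expression on the right is the value of a partition of $X$ into connected coalitions. Conversely, take an optimal such partition, and a coalition $C$ in it that meets $\partial X$. Let $D_0$ be the component of $N\setminus C$ containing the connected set $N\setminus X$, and put $Y=N\setminus D_0$. By Lemma 2, $Y$ is a side, and
$$\partial Y\subseteq C\subseteq Y\subseteq X.$$
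Every other coalition is connected and avoids $C$, so it lies within $Y$ or within $D_0$. The coalitions within $Y$ contribute at most $\beta(Y)$. The others partition the components of $X\setminus Y$, and contribute at most the remaining sum. □

These recurrences give the following algorithm.

---

**Algorithm 1** The connected problem for SI functions.

---

1. INPUT: a connected graph $G$ and an oracle for an SI function $v$
2. OUTPUT: an optimal coalition structure with connected coalitions
3. list all sides, and query $v$ on each of them and on $N$
4. **for** each side $X$, in order of increasing size
5. &emsp;compute $\phi_X(W)$ by Lemma 4(a) for all sides $W\subsetneq X$, in order of increasing size
6. &emsp;compute $\beta(X)$ by Lemma 4(b), and then $\alpha(X)$ by Lemma 4(c)
7. **end for**
8. find the largest of $v(N)$ and the numbers $\alpha(X)+\alpha(N\setminus X)$ over all sides $X$
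9. output the corresponding structure by following the maximising choices

---

**Proof of Theorem 1 :** (i) Consider a structure with at least two coalitions, all connected. Contract each coalition to a node and take a spanning tree of the resulting graph. A leaf of this tree is a coalition that is a side. Hence step 8 gives the optimum, and Lemma 4 proves correctness.

Every side lies in a component of $N-r$ for some node $r$, and that component is itself a side. Lemma 3 thus lets us list all sides, and all sides within a given side. Store them in binary tries indexed by characteristic vectors, so that an access takes $O(n)$ steps.

For a fixed $W$, computing $\operatorname{comp}(W-u)$ for all $u\in W$ takes $O(ne)$ steps. It produces at most $2e$ components in total, since $W-u$ has at most $\deg(u)$ components. Listing and evaluating therefore take $O(ne)$ steps for each pair of sides $W\subseteq X$. There are at most $\min\{4b^2,3^n\}$ such pairs.

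(ii) Choose one side of each bond, and consider the $b$-dimensional space of functions $g$ supported on the chosen sides. In this space $g(N)=0$. For a chosen side $X$, the structure $\{X,N\setminus X\}$ has value $-g(X)$.

Run a deterministic algorithm on the zero function, and suppose that it makes at most $b-2$ queries. Requiring all the queried coalitions and the output structure to have value zero imposes at most $b-1$ homogeneous linear conditions on $g$. Some non-zero $g$ satisfies them. After a change of sign if necessary, $g(X)<0$ for some chosen $X$. On this input the algorithm returns the same structure, of value zero, although the optimum is positive.

For randomised algorithms, choose $X$ uniformly from the $2b$ sides. Set $g(X)=-1$, and $g=0$ elsewhere. Then $v(C)=1$ if $X\in\operatorname{comp}(N\setminus C)$, and $v(C)=0$ otherwise, so the optimum is positive. Fix the random choices of an algorithm that makes at most $q$ queries, and follow its run when all answers are zero. This run queries or outputs at most $q+n$ coalitions, each of which has non-zero value for at most $n$ choices of $X$. For every other $X$ the algorithm fails. Its success probability is thus at most $n(q+n)/(2b)$, which gives the bound. □

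## 4. Minor-Free Graphs

We now prove Theorem 2 and its corollaries. Fix $t$, and let $G$ have neither $K_{2,t}$ nor $\mathrm{Br}_t$ as a minor.

Call $Z\subseteq N$ *shattered* if every partition of $Z$ into two non-empty parts is induced by a bond. The Sauer–Shelah lemma states that a family of subsets of an $n$-element set with more than $\sum_{i\le s}\binom ni$ members induces all subsets of some set of size $s+1$ (Sauer, 1972; Shelah, 1972). Applying it to the family of sides, it suffices to bound the size of a shattered set in terms of $t$.

So let $Z$ be shattered. We use two observations.

- **(A)** For any node $u$, at most three components of $N-u$ meet $Z$. Otherwise, take four nodes of $Z$ in different components, and a bond with two of them on each side. Both sides would have to contain $u$.
- **(B)** Given two disjoint connected sets, there are no $t$ further connected sets, disjoint from them and from each other, that are each adjacent to both. Such sets would form a $K_{2,t}$ minor.

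### 4.1 Chains of Separations

A *separation* is a pair $(A,B)$ with $A\cup B=N$ and no edge between $A\setminus B$ and $B\setminus A$. Its *separator* is $A\cap B$, and its *order* is $|A\cap B|$.

Consider separations $(A_0,B_0),\dots,(A_m,B_m)$ with $A_0\subseteq\dots\subseteq A_m$ and $B_0\supseteq\dots\supseteq B_m$, and let $S_i=A_i\cap B_i$. The $i$th *piece* is $H_i=B_{i-1}\cap A_i$, and its *interior* is
$$H_i\setminus(S_{i-1}\cup S_i)=N\setminus(A_{i-1}\cup B_i).$$
The interiors are disjoint from one another and from all the separators. An interior node has all its neighbours in its own piece.

We call the sequence a *chain of length $m$* if every interior meets $Z$. Any subsequence of a chain is a chain. Omitting an intermediate separation *merges* two pieces.

A chain is *linked* if all its separators have the same size $\ell$ and $G[B_0\cap A_m]$ contains $\ell$ disjoint paths from $S_0$ to $S_m$. These paths are its *rails*. Each rail meets each separator exactly once. Its part in $H_i$ is therefore a path from $S_{i-1}$ to $S_i$, possibly a single node. A subsequence of a linked chain is linked, with suitably truncated rails.

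**Lemma 5** *There is a number $k=k(t)$ with the following property. For every $m$, if $|Z|$ is sufficiently large in terms of $t$ and $m$, then there is a linked chain of length $m$ with at most $k$ rails.*

The proof is in the appendix. To prove the theorem, we isolate at most two rails of such a chain, and then use a bond that splits $Z$ in every piece to construct a forbidden minor.

### 4.2 Counting Bonds

**Proof of Theorem 2 :** Put $m=2t+5$. We derive a contradiction when $|Z|$ is sufficiently large in terms of $t$. Start with a long linked chain from Lemma 5.

*Step 1: making the pieces alike.* A *pocket* is a component of what remains of a piece when the rails are deleted. It lies in the interior of the piece, so all its outside neighbours are rail nodes in that piece. It has at least one such neighbour, since $G$ is connected.

For distinct rails $R$ and $R'$, consider these properties of a piece.

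- (a) It contains an edge of $R$.
- (b) It contains an edge between $R$ and $R'$.
- (c) It has a pocket adjacent to both $R$ and $R'$.
- (d) Its interior contains a node of $Z$ that lies on $R$ or in a pocket adjacent to $R$.

The number of properties is bounded in terms of $k$, and each survives the merging of a piece with others.

Given one property and $s^2$ pieces, divide the pieces into $s$ consecutive groups of $s$. If every merged group has the property, merge each group. Otherwise keep only the pieces of a group whose union lacks it. We obtain $s$ pieces for which the property holds either *always*, meaning in every piece, or *never*, meaning not even in the union of all pieces. Both outcomes persist when we pass to a further subsequence.

Treating the properties in turn, we obtain a linked chain of length $2m$ in which each holds always or never.

*Step 2: isolating two rails.* By (B), property (c) never holds. Each pocket is therefore adjacent to exactly one rail. Write $\widehat R$ for the union of a rail $R$ and its pockets.

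Since every interior meets $Z$, some rail $P$ always has property (d). Merge the pieces in pairs. The chain now has length $m$, and the interior of each $H_i$ contains distinct nodes $x_i,y_i\in Z\cap\widehat P$.

Call a rail *long* if it always has property (a). Any other rail is a single node that lies in every separator. The rail $P$ is long, since otherwise the nodes $x_i$ would lie in $m$ different components of $N\setminus P$, contrary to (A).

Call two rails *partners* if they always have property (b). A long rail has at most one partner. Indeed, its parts in $H_1,H_3,H_5,\dots$ are disjoint and each is adjacent to every partner, so two partners would contradict (B).

Let $Q$ be the partner of $P$, or the empty set if there is none. Define
$$T=\begin{cases}\widehat P\cup\widehat Q&\text{if $Q$ is a long rail,}\\ \widehat P\cup Q&\text{otherwise.}\end{cases}$$
If $Q$ is long, its only partner is $P$. We therefore have the following in all cases.

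> $(*)$ An edge of $G[B_0\cap A_m]$ can have exactly one end in $T$ only if $Q$ is a single node and that end is this node.

Call the nodes of $T\cap S_{i-1}$ and $T\cap S_i$ the *left* and *right terminals* of $H_i$.

*Step 3: both sides of a bond cross most pieces.* Since $Z$ is shattered, there is a bond $\{X,Y\}$ with $x_i\in X$ and $y_i\in Y$ for all $i$. Say that $X$ *crosses* $H_i$ if $X\cap T\cap H_i$ contains a path from a left terminal to a right terminal, and likewise for $Y$. A path may be a single node.

We claim that $X$ crosses all but at most two of $H_2,\dots,H_m$. Otherwise it fails to cross some $H_i$ and $H_j$ with $i\ge2$ and $j\ge i+2$. If $Q$ is a single node, this node is not in $X$, since it would cross every piece by itself.

Follow a path in $X$ from $x_{i+1}$ to $x_1$ until it first meets $S_{i-1}\cup S_j$, as it must. Up to that point the path stays in $B_{i-1}\cap A_j$, and by $(*)$ it stays in $T$. If it reaches $S_j$, its part from its last visit to $S_{j-1}$ crosses $H_j$. If it reaches $S_{i-1}$, its part from its last visit to $S_i$ crosses $H_i$. This proves the claim.

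The same holds for $Y$, so both sides cross at least $m-5=2t$ common pieces. Their crossing paths are disjoint, which shows that $Q\ne\emptyset$.

*Step 4: an edge and a path past it.* Fix a piece $H_i$ crossed by both sides. It has two left terminals and two right terminals, and each crossing path contains exactly one of each. By symmetry, suppose that $Y$ contains the left terminal on $Q$.

Follow a path in $Y$ from $y_i$ towards that terminal until it first meets $S_{i-1}\cup S_i$. All its earlier nodes are interior, so by $(*)$ it stays in $T\cap H_i$. It ends at a terminal in $Y$, which lies on the crossing path of $Y$. Thus $Y\cap T\cap H_i$ contains a path from $\widehat P$ to $Q$. Pockets are adjacent only to their own rails, so this path contains an edge $uw$ with $u\in P$ and $w\in Q$.

Call a node of $(P\cup Q)\cap H_i$ *early* if it precedes $u$ on $P$ or $w$ on $Q$, and *late* if it follows $u$ on $P$ or $w$ on $Q$. The crossing path of $X$ avoids $u$ and $w$, so it starts at an early node and ends at a late node. It therefore has a subpath $J$ from an early node to a late node with no inner node on $P\cup Q$.

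*Step 5: constructing a minor.* Among the $2t$ pieces, either $t$ have both ends of $J$ on one rail, or $t$ have the ends on different rails.

In the first case, reroute the relevant rail along $J$ in each of these $t$ pieces. The changes affect only interior nodes of different pieces, so they leave two disjoint paths. In each piece, the bypassed nodes form a connected set that contains $u$ or $w$. This set is adjacent to the rerouted rail, and through $uw$ it is also adjacent to the other rail. We have $t$ disjoint sets of this kind, contrary to (B).

In the second case, $J$ and $uw$ join $P$ to $Q$ in opposite orders. In each of $t-1$ such pieces, mark an edge of $P$ between $u$ and the end of $J$ on $P$. Mark an edge of $Q$ between $w$ and the other end of $J$. The marked edges divide the rails into consecutive paths $P_1,\dots,P_t$ and $Q_1,\dots,Q_t$. They join $P_s$ to $P_{s+1}$ and $Q_s$ to $Q_{s+1}$. The connections $J$ and $uw$ in the $s$th chosen piece join $P_s$ to $Q_{s+1}$ and $Q_s$ to $P_{s+1}$. Contraction gives a $\mathrm{Br}_t$ minor, again a contradiction. □

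**Proof of Corollary 1 :** If the class excludes a member of each family, it excludes $K_{2,t}$ and $\mathrm{Br}_t$ for a common $t$. Theorems 2 and 1(i) then apply.

Otherwise the class contains every $K_{2,t}$ or every braid. Assigning each of the $t$ nodes in one part of $K_{2,t}$ to either node of the other part gives $2^t$ bonds. Choosing one node from each layer of $\mathrm{Br}_t$ gives a side, so $b(\mathrm{Br}_t)\ge2^{t-1}$. Now apply Theorem 1(ii). □

**Proof of Corollary 2 :** Since $\mathrm{Br}_3=K_{2,4}$, the $K_{2,4}$ minor-free graphs exclude a member of each family.

An outerplanar graph can be drawn with its nodes on a circle and its edges as non-crossing chords. Two disjoint connected sets cannot alternate around the circle, so each bond divides the nodes into two arcs. Hence $b\le\binom n2$. With $e=O(n)$, Theorem 1 gives $O(n^6)$ steps.

The graphs $K_{2,t}$ are planar and have treewidth two. It remains to show that braids have no $K_{2,5}$ minor. Take two disjoint connected sets in a braid. Each meets an interval of layers. We bound the number of further disjoint connected sets adjacent to both.

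If the intervals intersect in layers $i,\dots,j$, the two sets fill those layers. One of them has no node before layer $i$, and one has no node after layer $j$. Each further set must therefore meet layer $i-1$ or layer $j+1$. If the intervals are disjoint and the earlier one ends at layer $i$, each further set must meet layer $i$ or layer $i+1$. In either case there are at most four. □

## 5. Disconnected Coalitions

Under IDM, splitting a coalition into its components preserves its value. This is false for SI functions, as the coverage example shows, so the unrestricted problem needs its own analysis.

Given a linear order on $N$, call a node $u$ a *gate* if no edge joins a node before $u$ to a node after $u$. The next lemma is proved in the appendix.

**Lemma 6** *Let $t\ge3$. Suppose that $G$ has none of $K_{1,t}$, $\mathrm{Sp}_t$ and the cycle on $t$ nodes as a minor. Then one can find in polynomial time an order in which all but at most $t^2+t^{t+1}$ nodes are gates.*

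**Lemma 7** *Given an order with at most $k$ nodes that are not gates, the unrestricted problem can be solved in $n^{O(k+1)}$ steps.*

**Proof :** Let $u_1,\dots,u_q$ be the gates in order. Add markers $u_0$ and $u_{q+1}$ before and after all nodes. For $0\le i<j\le q+1$, let $W_{ij}$ be the set of nodes strictly between $u_i$ and $u_j$. Put $h(S)=v(N)-v(N\setminus S)$. By Lemma 1, $h$ is additive over disjoint sets with no edges between them.

Introduce an *arc* $(i,j,L)$ from $i$ to $j$ for every set $L$ of non-gates in $W_{ij}$, and call $L$ its *label*. Give it weight $-h(W_{ij}\setminus L)$, with an additional $v(N)$ if $i=0$.

A coalition $C$ corresponds to the sequence of arcs from $0$ through the indices of its gates to $q+1$, with labels $C\cap W_{ij}$. The sets $W_{ij}\setminus C$ along this sequence partition $N\setminus C$. There are no edges between them, because any two have a gate between them in the order. The weights of the sequence thus sum to $v(N)-h(N\setminus C)=v(C)$.

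Coalition structures therefore correspond, with the same value, to sets of arcs in which:

- each of $1,\dots,q$ has exactly one incoming and one outgoing arc;
- each non-gate belongs to exactly one label;
- the arc $(0,q+1,\emptyset)$ is not used.

At most $k$ arcs have non-empty labels. Enumerate the $n^{O(k)}$ consistent choices for these arcs. For each choice, it remains to match gates lacking an outgoing arc to later gates lacking an incoming arc. An unmatched gate uses the arc to $q+1$, or the arc from $0$, respectively. If $w_{ij}$ is the weight of $(i,j,\emptyset)$, this is a maximum weight bipartite matching problem with edge weights $w_{ij}-w_{i,q+1}-w_{0j}$. It is solvable in strongly polynomial time. □

**Proof of Theorem 3 :** The positive statement follows from Lemmas 6 and 7. Any other minor-closed class contains all stars, all spiders or all cycles.

In each reduction we list some connected proper subsets of $N$, set $g=-1$ on them, and set $g=0$ elsewhere. By (2), $v(C)$ is then the number of listed sets that are components of $N\setminus C$.

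*Stars and spiders.* We reduce from three-dimensional matching. Given disjoint sets $U_1,U_2,U_3$ of size $q$ and a collection of triples with one element in each, it is NP-complete to decide whether there are $q$ disjoint triples (Garey & Johnson, 1979).

Use the elements as the leaves of a star, or use $U_1,U_2,U_3$ as the three legs of a spider. For each triple, list the component containing the centre after that triple is deleted. The outside neighbours of this component are exactly the three nodes of the triple.

All listed sets contain the centre, so $v(C)\le1$ for every $C$. If $v(C)=1$, then $C$ contains a triple, and each triple itself has value 1. The optimum is therefore the largest number of disjoint triples.

*Cycles.* It is NP-complete to decide whether the nodes of a tripartite graph with given parts $U_1,U_2,U_3$, each of size $q$, can be partitioned into triangles (see Ćustić, Klinz, & Woeginger, 2015). Direct its edges from $U_1$ to $U_2$, from $U_2$ to $U_3$, and from $U_3$ to $U_1$.

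Place the three parts in clockwise order as intervals of a cycle, with one extra node between consecutive parts. For each directed edge, list the non-empty interval strictly between its tail and its head, going clockwise. Then $v(C)$ counts the members of $C$ whose clockwise successor in $C$ is an out-neighbour.

A structure thus has value at most $3q$. A partition into triangles, together with the extra nodes as singletons, attains this value. Conversely, suppose that the value is $3q$. Then every original node has an out-neighbour as its successor. A coalition containing an original node therefore contains only original nodes and meets all three parts. It has just one node in each part, since otherwise some node would have its successor in its own part. So it is a triangle. □

## 6. Related Work

The closest work is that of Voice, Polukarov and Jennings (2012), whose informal description of IDM suggested Definition 1. Our lower bounds do not conflict with their theorems, which use the stronger formal definition. Bachrach, Kohli, Kolmogorov and Zadimoghaddam (2013) study the special case in which the value of a coalition is a sum of edge weights.

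A second line of work allows arbitrary values on connected coalitions, following Myerson (1977). Voice, Ramchurn and Jennings (2012) and Vinyals, Voice, Ramchurn and Jennings (2013) adapt the classical dynamic programme of Yeh (1986) to this setting. Elkind (2014) studies when there are only polynomially many connected coalitions, and Chalkiadakis, Greco and Markakis (2016) analyse the complexity of coalition formation on restricted topologies. Lemma 4(c) follows the usual pattern of removing part of a partition and recursing on the rest. However, the dynamic programmes just mentioned inspect all connected coalitions, which parts (a) and (b) avoid. The saving can be exponential: a path together with one node adjacent to all its nodes has more than $2^{n-1}$ connected coalitions, but at most $\binom n2$ bonds.

Lemma 1 is not new in substance. It says that the dual game $S\mapsto v(N)-v(N\setminus S)$ is additive over components, as in Myerson's model. For entropies it corresponds to the characterisation of Markov random fields by Yeung, Lee and Ye (2002). The same linear space appears in the recent preprint *Shannon-Tightness of Markov Random Fields* (2026). We know of no earlier study of coalition structure generation over this space.

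The role of bonds resembles that of minimal separators in the treewidth algorithm of Bouchitté and Todinca (2001, 2002). Bonds with an edge on each side correspond to minimal separators of the line graph. Gajarský et al. (2022) bound the number of minimal separators polynomially when structures called creatures and skinny ladders are excluded. Gartland and Lokshtanov (2023) obtain quasi-polynomial bounds under weaker exclusions, and their twisted ladders are an obstruction analogous to our braids. Theorem 2 concerns only bonds, but it gives a polynomial bound while permitting arbitrarily long ladders, and its exclusions are necessary.

The use of linked separations and pigeonhole arguments in Section 4 is a standard method; see, for example, Oporowski, Oxley and Thomas (1993). Ding (2017) describes graphs without a large $K_{2,t}$ minor in terms of fans and strips. These correspond to the two kinds of partner in our proof, although we do not use his theorem.

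## 7. Conclusions

Separator independence admits natural valuation functions that IDM excludes, and its complexity can be described completely up to polynomial factors. For connected coalitions, the number of bonds gives both an upper and a lower bound on every graph. Among minor-closed classes, the graphs $K_{2,t}$ and the braids are the only obstructions to polynomial time. When coalitions may be disconnected, and assuming $\mathrm P\ne\mathrm{NP}$, the obstructions are stars, cycles and spiders.

Two quantitative questions remain. The dependence on $b$ in Theorem 1 lies between linear and quadratic, and we do not know the best exponent. Also, our proof of Theorem 2 gives a very large exponent $d$, and it would be interesting to know whether $d=O(t)$ suffices.

## Appendix A

**Proof of Lemma 1 :** Put $h(S)=v(N)-v(N\setminus S)$, so that $h(\emptyset)=0$ and $h(N)=v(N)$. With $S=N\setminus C$, Definition 1 becomes
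$$h(S)=h(S-i)+h(S-j)-h(S-i-j)\tag{3}$$
whenever $i$ and $j$ lie in different components of $S$.

Suppose that (3) holds. We show by induction on $|A|+|B|$ that $h(A\cup B)=h(A)+h(B)$ for disjoint sets with no edges between them. This is immediate if either set is empty. Otherwise choose $i\in A$ and $j\in B$. By (3) and induction,
$$h(A\cup B)=\big[h(A-i)+h(B)\big]+\big[h(A)+h(B-j)\big]-\big[h(A-i)+h(B-j)\big]=h(A)+h(B).$$
Thus (2) holds with $g$ the restriction of $h$ to connected sets.

Conversely, define $v$ by (2) from any $g$. Since $G$ is connected, $v(\emptyset)=0$. Moreover $h(S)=\sum_{D\in\operatorname{comp}(S)}g(D)$. Deleting a node changes only the contribution of its own component, so (3) holds. For connected $D$, the same formula gives $g(D)=h(D)$. □

**Proof of Lemma 5 :** Graphs that exclude a fixed planar minor have bounded treewidth (Robertson & Seymour, 1986). Since $K_{2,t}$ is planar, $G$ has a tree decomposition with bags $V_s$ of size at most $k=k(t)$.

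For any bag $V_s$, at most $r=3k+tk^2$ components of $N\setminus V_s$ meet $Z$. Indeed, by (A), at most $3k$ of these have exactly one neighbour in the bag. By (B), at most $tk^2$ have two or more.

*A long chain.* Root the decomposition at $s_0$. Let $W_0$ be a component of $N\setminus V_{s_0}$ with the most nodes of $Z$.

Suppose that $W_j$ is a component of $N\setminus V_{s_j}$ whose nodes occur only in bags below $s_j$. Being connected, it occurs only in the subtree of one child $s_{j+1}$. Its outside neighbours occur both in $V_{s_j}$ and in that subtree, so they belong to $V_{s_{j+1}}$. The components of $W_j\setminus V_{s_{j+1}}$ are therefore components of $N\setminus V_{s_{j+1}}$, and they occur only below $s_{j+1}$. Let $W_{j+1}$ be one with the most nodes of $Z$. If there is no component, put $W_{j+1}=\emptyset$ and stop.

The numbers $z_j=|Z\cap W_j|$ are non-increasing and end at zero. They satisfy
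$$|Z|\le rz_0+k,\qquad z_j\le rz_{j+1}+k.$$
Hence the number of distinct values among them tends to infinity with $|Z|$. We can then select as many terms as we wish with consecutive selected values differing by more than $k$.

For each selected set $W$, take the separation $(N\setminus W,\,W\cup\Gamma(W))$, where $\Gamma(W)$ is the set of outside neighbours of $W$. These separations are nested and have order at most $k$. For consecutive selected sets $W\supseteq W'$, the interior of the piece is $W\setminus(W'\cup\Gamma(W'))$, which meets $Z$. So they form a chain.

*A linked chain.* We prove by induction on $\ell$ that a sufficiently long chain of separations of order at most $\ell$ yields a linked chain of length $m$ with at most $\ell$ rails. For $\ell=0$ this is vacuous, since a connected graph has no such chain of length two.

For $\ell\ge1$, divide the separations into consecutive disjoint groups of $m+1$. Let $(A,B)$ and $(A',B')$ be the first and last separations of a group. If $G[B\cap A']$ has $\ell$ disjoint paths from $A\cap B$ to $A'\cap B'$, every separator in the group meets all of them. The group is then a linked chain.

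Otherwise, Menger's theorem gives a separation $(A^*,B^*)$ of $G[B\cap A']$ of order less than $\ell$, with $A\cap B\subseteq A^*$ and $A'\cap B'\subseteq B^*$. Then $(A\cup A^*,\,B'\cup B^*)$ is a separation of $G$ of the same order, nested between $(A,B)$ and $(A',B')$.

If this happens in every group, the new separations form a chain, because an original piece lies between any two consecutive groups. Apply the induction hypothesis to this chain. □

**Proof of Lemma 6 :** All degrees and cycle lengths in $G$ are less than $t$, and every spanning tree has fewer than $t$ leaves. Fix a spanning tree and a longest path $R$ in it, with ends $s$ and $s'$.

Every node is at tree distance less than $t$ from $R$. Otherwise a branch of length $t$ leaves $R$ at some node. By maximality, both parts of $R$ from that node have length at least $t$, which gives $\mathrm{Sp}_t$. Since each node off $R$ lies on a tree path from $R$ to a leaf, fewer than $t^2$ nodes are off $R$.

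Consider the blocks of $G$, meaning its bridges and maximal 2-connected subgraphs, that contain an edge of $R$. Call such a block *large* if it has at least three nodes. A shortest path $R'$ from $s$ to $s'$ in $G$ passes through the same blocks. It is induced, so it misses a node of each large block. Nodes missed in different blocks lie in different components of $N\setminus R'$. As there is no $K_{1,t}$ minor, there are fewer than $t$ large blocks.

Any two nodes of a large block lie on a common cycle. Its diameter and degrees are thus less than $t$, so it has at most $t^t$ nodes.

Let $u_1,\dots,u_q$ consist of $s$, $s'$ and the nodes that separate $s$ from $s'$, in their order on $R$. Every node of $R$ outside the large blocks is in this list, so the list omits at most $t^2+t^{t+1}$ nodes of $G$.

No edge, and no component of the omitted nodes, joins $u_i$ to $u_j$ with $j\ge i+2$. Such a connection would give a path from $s$ to $s'$ avoiding $u_{i+1}$. Insert each component of the omitted nodes immediately after its first neighbour in the list. In the resulting order, every $u_i$ is a gate. All these operations take polynomial time. □
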